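# A Short Convergence Proof for Deterministic Rounding in Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training (LPT) saves memory by rounding the weights after every gradient step. Li et al. (2023) proved a convergence bound for LPT with deterministic rounding, using two lemmas to control three terms created by the rounding error. We prove the same theorem without lemmas. The argument is the ordinary analysis of stochastic gradient descent, with one scalar inequality accounting for all rounding effects. It also gives a smaller bound: one of the five terms disappears, and the constant in another drops from 3 to 1.

## 1 Introduction

Embedding tables take up most of the memory of click-through rate models. LPT shrinks them during training by storing only quantized weights, so every update must be rounded back to a grid. This can be done by stochastic rounding (SR) or by deterministic rounding (DR).

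For convex losses, Li et al. (2017) analyzed SR, whose error has mean zero. Li et al. (2023) treated the biased case of DR in their main theorem. They write an update as a gradient step plus an error vector and expand the squared distance to the optimum. The error vector then appears in three terms, which they control with three different estimates of its second moment.

However, this expansion is unnecessary. It suffices to compare two numbers, the distances to the optimum before and after rounding. Our contributions are as follows:

(1) We give a short, self-contained proof of the theorem of Li et al. (2023). It uses a single property of rounding, namely that no coordinate moves by more than half a grid step.

(2) The same proof yields a stronger bound. In particular, the threshold $T_0$ in the original statement can be replaced by any integer between $0$ and $T$.

The tools are classical. The summation is that of Zinkevich (2003), and the treatment of a bounded error follows the approach to inexact subgradient methods in Zaslavski (2010, 2016). Our contribution is to show that they make the rounding-specific analysis of Li et al. (2023) dispensable.

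## 2 Preliminaries

Section 2.1 describes the quantizer, and Section 2.2 gives the training rule and the assumptions. All norms are Euclidean, and empty sums are zero.

### 2.1 Quantization

Fix a step size (grid spacing) $\Delta>0$ and a bit width $m$. The quantizer $Q_D$ clips each coordinate of $\mathbf v\in\mathbb R^d$ to the interval $I=[-2^{m-1}\Delta,\,(2^{m-1}-1)\Delta]$, and then rounds it to a nearest multiple of $\Delta$. Rounding moves each coordinate by at most $\Delta/2$, so it moves the vector by at most

$$
\delta:=\frac{\sqrt d\,\Delta}{2}.
$$

The analysis of Li et al. (2023) takes clipping to be inactive: their formula for the quantization error has no clipping case. We work in the same setting. For any point $\mathbf w^*$, the triangle inequality then gives

$$
\|Q_D(\mathbf v)-\mathbf w^*\|\le\|\mathbf v-\mathbf w^*\|+\delta. \tag{1}
$$

Remark 1 extends the results to active clipping.

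### 2.2 Low-precision training

Let $\mathbf w^*$ minimize $F=\frac1M\sum_{i=1}^M f_i$ over a domain $W\subset\mathbb R^d$. At iteration $t$, a loss $f^t$ is drawn uniformly from $f_1,\dots,f_M$, independently of the past. Given $\eta>0$, LPT with DR sets

$$
\mathbf w^{t+1}=Q_D(\mathbf w^t-\eta_t\mathbf g^t),\qquad \mathbf g^t=\nabla f^t(\mathbf w^t),\qquad \eta_t=\frac{\eta}{\sqrt t}. \tag{2}
$$

We write $\bar{\mathbf w}^T=\frac1T\sum_{t=1}^T\mathbf w^t$. The assumptions are those of Li et al. (2023):

(i) every $f_i$ is convex and differentiable;

(ii) $\mathbf E\|\mathbf g^t\|^2\le G^2$ for every $t$;

(iii) the domain $W$, in which the iterates lie, is convex and has diameter at most $D$.

## 3 Methodology

In Section 3.1, we state the known theorem and the stronger form that our proof gives. Section 3.2 compares the two proofs, and Section 3.3 examines the bound on two examples.

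### 3.1 Convergence analysis

**Theorem 1** [Theorem 2 in Li et al. (2023)]. *Suppose (i)–(iii) hold, and put $T_0=\big\lfloor\frac{2\eta G}{\sqrt d\Delta}\big\rfloor$. For every $T\ge1$, the iterates (2) satisfy*

$$
\mathbf E\big[F(\bar{\mathbf w}^T)-F(\mathbf w^*)\big]\le\frac{D^2}{2\eta\sqrt T}+\frac{3\eta G^2}{\sqrt T}+\frac{\sqrt d\Delta G}{2}+\frac{\sqrt dD\Delta\sum_{t=1}^{T_0}\sqrt t}{2\eta T}+\frac{\sum_{t=T_0+1}^TDG}{T}.
$$

**Theorem 2.** *Suppose (i)–(iii) hold. For every $T\ge1$ and every integer $0\le n\le T$, the iterates (2) satisfy*

$$
T\cdot\mathbf E\big[F(\bar{\mathbf w}^T)-F(\mathbf w^*)\big]\le\Big(\frac{D^2}{2\eta}+\eta G^2\Big)\sqrt n+\frac{D\delta}{\eta}\sum_{t=1}^n\sqrt t+(T-n)DG. \tag{3}
$$

Theorem 1 follows on taking $n=\min(T,T_0)$. Appendix A contains the complete proofs.

**Remark 1.** The quantizer enters the proof only through Eq. (1). If $\mathbf w^*\in I^d$, clipping moves no coordinate farther from the corresponding coordinate of $\mathbf w^*$, so Eq. (1) remains true. Both theorems therefore hold with active clipping whenever the optimum lies in the clipping range.

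**Remark 2.** For $n=T$, Theorem 2 is the usual full-precision bound $\frac{D^2}{2\eta\sqrt T}+\frac{\eta G^2}{\sqrt T}$ plus a single rounding term. If we also set $\delta=0$, the proof becomes the usual full-precision proof.

### 3.2 Rounding: three error terms or one?

Let $\mathbf r^t=\mathbf w^{t+1}-(\mathbf w^t-\eta_t\mathbf g^t)$ be the rounding error. The original proof has to bound

$$
\|\mathbf r^t\|^2,\qquad\langle\mathbf g^t,\mathbf r^t\rangle,\qquad\langle\mathbf w^t-\mathbf w^*,\mathbf r^t\rangle.
$$

For this purpose, its two lemmas use the fractional parts of the scaled gradient coordinates to bound $\mathbf E\|\mathbf r^t\|^2$ by each of $\sqrt d\Delta\eta_tG$, $\;d\Delta^2/4$ and $\eta_t^2G^2$. Two observations remove this work.

- **Linearize at the rounded point.** Let $y$ and $x$ be the distances to $\mathbf w^*$ before and after rounding. Then $x^2-y^2=2x(x-y)-(x-y)^2$. The quadratic remainder has a favorable sign, and the gradient does not appear. Moreover, $x\le D$, because the rounded point is itself an iterate.
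- **Bound the late iterates directly.** Theorem 1 allows $DG$ for every iteration after $T_0$. Convexity gives this bound for any iterate, so the late updates need no analysis.

| | Li et al. (2023) | This paper |
|---|---|---|
| Auxiliary lemmas | 2 | 0 |
| Estimates of the rounding error | 3 | 1 |
| Rounding terms in the recursion | 3 | 1 |
| Uses that $\mathbf w^t$ lies on the grid | yes | no |
| Updates analyzed for Theorem 1 | all $T$ | first $\min(T,T_0)$ |

*Table 1: What each proof of Theorem 1 requires.*

### 3.3 Synthetic examples

Both examples have $d=M=1$.

**The term $DG$ can be attained.** Let $W=[0,D]\subset I$, where $D$ is a multiple of $\Delta$. Take $F(w)=Gw$, $w^1=D$ and $0<\eta G<\Delta/2$. Every update is rounded back to $D$, so the error equals $DG$ for all $T$. Thus Eq. (3) is an equality for $n=T_0=0$.

**Some condition on clipping is necessary.** Let $W=[-1,1]$, $F(w)=-w$, $w^1=0$ and $\eta=1$, so that $w^*=1$, $D=2$ and $G=1$. Fix $m$, and let $\Delta=2/N$ for an integer $N\ge2^m$. Then $T_0=N$, and we take $T=N+1$. Clipping keeps $|w^t|\le2^m/N$, so the error is at least $1-2^m/N$. The right side of Theorem 1 is at most $7/\sqrt N+3/N$. Hence the bound can fail if clipping is active and the optimum lies outside the clipping range.

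## 4 Related work

The closest work falls into two areas, gradient methods with errors and quantized training.

### 4.1 Gradient methods with errors

The squared-distance recursion and its summation by parts for $\eta_t\propto1/\sqrt t$ are taken from Zinkevich (2003). Nedić and Bertsekas (2010) study subgradient methods under bounded deterministic noise. Zaslavski (2010, 2016) also allows a bounded error in the projection step, and charges it to the squared distance at a cost proportional to the size of the domain. Eq. (5) below is a one-sided form of that device. No result of these works is assumed in our proof.

### 4.2 Quantization

Golovin et al. (2013) and Li et al. (2017) analyze SR for convex problems. Zamirai et al. (2020) show how nearest rounding cancels small updates, which is the effect in our first example and is also noted by Li et al. (2017, 2023). Ozkara et al. (2025) compare the two rounding rules for Adam, and Nikdan et al. (2026) analyze a method that feeds the rounding error into the momentum. On fixed-point grids, Shin and Park (2026) study stability and generalization, while Kim and Park (2026) study hitting times under SR. These papers concern other algorithms or other quantities. The only earlier proof of Theorem 1 that we know of is the original one.

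## 5 Conclusion

The convergence theorem for DR in LPT follows from the standard analysis of stochastic gradient descent and the fact that rounding increases the squared distance to the optimum by at most $\sqrt dD\Delta$. This argument needs neither lemma of the original proof. It also removes the term $\sqrt d\Delta G/2$ and the factor 3 from the bound.

## Appendix A: Proofs

### Proof of Theorem 2

Put $e_t=\mathbf E[F(\mathbf w^t)-F(\mathbf w^*)]$ and $a_t=\mathbf E\|\mathbf w^t-\mathbf w^*\|^2\in[0,D^2]$. Since $\mathbf E[\mathbf g^t\mid\mathbf w^t]=\nabla F(\mathbf w^t)$, convexity and the Cauchy–Schwarz inequality give

$$
e_t\le\mathbf E\langle\mathbf g^t,\mathbf w^t-\mathbf w^*\rangle\le DG. \tag{4}
$$

Let $x=\|\mathbf w^{t+1}-\mathbf w^*\|$ and $y=\|\mathbf w^t-\eta_t\mathbf g^t-\mathbf w^*\|$. We have $0\le x\le D$ by (iii) and $x-y\le\delta$ by Eq. (1), so

$$
x^2-y^2\le2x(x-y)\le2D\delta. \tag{5}
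$$

Expanding $y^2$, taking expectations, and using (ii) and the first inequality in Eq. (4), we obtain

$$
2\eta_te_t\le a_t-a_{t+1}+\eta_t^2G^2+2D\delta. \tag{6}
$$

Divide by $2\eta_t=2\eta/\sqrt t$ and sum over $t\le n$. Since $\sum_{t=1}^n1/\sqrt t\le2\sqrt n$ and

$$
\sum_{t=1}^n\sqrt t\,(a_t-a_{t+1})=\sum_{t=1}^n\big(\sqrt t-\sqrt{t-1}\big)a_t-\sqrt n\,a_{n+1}\le D^2\sqrt n,
$$

the result is

$$
\sum_{t=1}^ne_t\le\Big(\frac{D^2}{2\eta}+\eta G^2\Big)\sqrt n+\frac{D\delta}{\eta}\sum_{t=1}^n\sqrt t.
$$

Each of $e_{n+1},\dots,e_T$ is at most $DG$ by Eq. (4). Jensen's inequality gives $T\cdot\mathbf E[F(\bar{\mathbf w}^T)-F(\mathbf w^*)]\le\sum_{t=1}^Te_t$, and Eq. (3) follows. ∎

### Proof of Theorem 1

Take $n=\min(T,T_0)$ in Eq. (3) and divide by $T$. Using $n\le T$, $n\le T_0$ and $\delta=\sqrt d\Delta/2$, we get

$$
\mathbf E\big[F(\bar{\mathbf w}^T)-F(\mathbf w^*)\big]\le\frac{D^2}{2\eta\sqrt T}+\frac{\eta G^2}{\sqrt T}+\frac{\sqrt dD\Delta\sum_{t=1}^{T_0}\sqrt t}{2\eta T}+\frac{\sum_{t=T_0+1}^TDG}{T}.
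$$

The bound in Theorem 1 exceeds this one by $\frac{2\eta G^2}{\sqrt T}+\frac{\sqrt d\Delta G}{2}\ge0$. ∎
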